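# Between Primal and Dual: The Undominated Convex Cuts of Column-and-Constraint Generation for a Trade-off Facility Location Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid column-and-constraint generation (hC&CG) algorithm of Tsang and Shehadeh solves a trade-off facility location model by adding two cuts per iteration. The primal cut fixes a demand scenario, and the dual cut fixes the marginal prices of demand. We ask which other cuts exist. We consider all cuts that couple one copy of the recourse problem and one copy of the dualized moment problem through a convex function, and that are valid for all convex data. The undominated ones correspond one-to-one to downward-sloping demand curves, that is, to maximal monotone operators. The primal cut is the inelastic curve, while the dual cut is dominated by a *threshold cut* that needs no additional integer variables. On a finite set of decisions with unique worst cases, the least number of recourse copies that makes a convex master problem of this kind exact is a chromatic number. Finally, we construct instances with $2n$ customers, linear moment constraints, and side constraints on the locations. With exact master solves, $n+1$ threshold cuts give the optimum, whereas any selection of primal and dual cuts needs $e^{\Omega(n)}$ cuts to reach a small fixed relative gap. On a variant, hC&CG with a simple tie-breaking rule needs exponentially fewer iterations than either the primal or the dual method.

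**Keywords:** Facility location, distributionally robust optimization, column-and-constraint generation, maximal monotone operators

## 1. Introduction

In this paper, we determine which convex cuts are available to column-and-constraint generation (C&CG) for the capacitated fixed charge facility location problem (CFLP) with ambiguous demand. A planner opens facilities, observes demand, and then pays for transportation and shortages. In the trade-off model (TRO-CFLP) of Tsang and Shehadeh (n.d.), this operational cost is a weighted sum of a sample average and a worst-case expectation under moment constraints.

After the moment constraints are dualized, the model has one constraint for each demand scenario and each vector of dual prices. Primal C&CG (pC&CG) fixes the scenario and lets the prices respond to the first-stage decision. Dual C&CG (dC&CG) fixes the prices and lets the scenario respond. Tsang and Shehadeh found that neither method consistently wins, and that their hybrid algorithm hC&CG, which adds both cuts, is much faster than either.

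This raises a question: *are these the only two good ways to cut?* We show that they are not. A cut may let demand and prices move together, provided that demand falls as prices rise. In a precise sense, this is the only freedom available.

### 1.1. Contributions

Throughout, equality moments are affine and inequality moments are convex. We call a cut *valid* if it gives a lower bound for every convex recourse function and every convex moment penalty, as the primal and dual cuts do.

- We classify the undominated valid cuts that use one copy of the recourse problem and one copy of the moment problem. They are in bijection with demand curves, and a cut is exact precisely when its curve contains a worst-case pair of prices and demands (Theorem 1). The primal cut is undominated, but the dual cut is not.

- We then allow arbitrary convex couplings of many copies. On a finite set of decisions with unique worst-case pairs, exactness requires as many recourse copies as the chromatic number of an explicit graph, and demand curves attain this number. When the moment penalty is fixed and the recourse functions have a common Lipschitz constant, no valid master with $k$ copies improves on $k$ suitably chosen scenarios (Theorem 2).

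- We prove two exponential separations at fixed relative tolerance on constructed TRO-CFLP instances (Theorem 3). With exact master solves, threshold cuts can replace exponentially many primal and dual cuts. Under a tie-breaking rule, hC&CG can in turn replace exponentially many cuts of either single kind. We also give instances on which every valid convex master needs exponentially many recourse copies (Proposition 2).

Our results concern bounds and iteration counts. We report no numerical experiments.

### 1.2. Structure of the Paper

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 classifies the cuts. Section 5 counts recourse copies, and Section 6 compares the algorithms. Section 7 concludes. Appendix A contains the proofs.

## 2. Relevant Literature

Zeng and Zhao (2013) introduced pC&CG and showed that its cuts are at least as strong as the corresponding Benders cuts. Dual versions appear in Saif and Delage (2021) and Tan et al. (2024), and an inexact version in Tsang et al. (2023). The closest work is Tsang and Shehadeh (n.d.), who combine the two cuts, prove finite convergence, and compare the three C&CG algorithms numerically.

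More recently, Qi and Yang (2026) showed that, for a convex first stage, the optimal value can be certified with no more dual extreme points than the dimension of the master problem. Tian and Zeng (2026) generate whole distributions as cuts. For supermodular recourse and the mean-absolute-deviation (MAD) ambiguity set, Long et al. (2024) identify a worst-case distribution with linearly many support points that serves all first-stage decisions. Our separations therefore use binary decisions and moments that couple pairs of customers.

The threshold cut applies Lagrangian decomposition (Guignard and Kim, 1987) to the demand vector. Subramanyam (2022) dualizes a copy of binary uncertain parameters in order to solve the subproblem. The parametric C&CG of Zeng and Wang (2022) places the best response to a fixed price vector in the master problem through complementarity conditions. That cut is nonconvex and lies outside our class. The threshold cut is a convex relaxation of it.

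Undominated Benders cuts go back to Magnanti and Wong (1981). Our classification uses the convex representation of monotone operators due to Fitzpatrick (1988), and its completeness part rests on a theorem of Martínez-Legaz and Svaiter (2008). Muñoz et al. (2025) obtain a classification in a similar spirit for intersection cuts. Our coloring argument resembles the midpoint argument of Lubin et al. (2022). Combining two complementary hard instances, as in Theorem 3(b), follows the approach of Basu et al. (2022) to branching and cutting. We know of no earlier classification of C&CG cuts, and of no earlier separation involving hC&CG.

## 3. Problem Setting

Let $I$ be the set of candidate facilities and $J$ the set of customers, with $m=|J|$. A plan is a vector $o\in\mathcal O\subseteq\{0,1\}^I$. Demand lies in a box $\mathcal S=[\underline d,\overline d]\subset\mathbb R^m_+$. Given capacities $C_i$ and unit costs $0\le t_{ij}<c^{\rm u}_j$, the recourse cost is

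$$Q(o,d)=\min_{x,u\ge0}\Big\{\sum_{i,j}t_{ij}x_{ij}+\sum_jc^{\rm u}_ju_j:\ \sum_jx_{ij}\le C_io_i\ \ \forall i,\quad\sum_ix_{ij}+u_j\ge d_j\ \ \forall j\Big\}.\tag{1}$$

For every $d\in\mathbb R^m$, this equals the maximum of $\sum_iC_iv_io_i+w\cdot d$ over

$$\Pi=\{(w,v):\ w_j+v_i\le t_{ij},\ \ 0\le w\le c^{\rm u},\ \ v\le0\}.$$

We call $w$ the *price vector*.

The ambiguity set $\mathcal F$ consists of the distributions on $\mathcal S$ with $\mathbb E f(d)=\mu$ and $\mathbb E g(d)\le\sigma$. Here $f$ is affine, and the components of $g$ are finite and convex. For $\theta\in(0,1]$ and an empirical distribution $\widehat{\mathbb P}$, the TRO-CFLP is

$$v^\star(\theta)=\min_{o\in\mathcal O}\Big\{c^{\rm f}\cdot o+(1-\theta)\mathbb E_{\widehat{\mathbb P}}Q(o,d)+\theta\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}Q(o,d)\Big\}.$$

By Proposition 1 of Tsang and Shehadeh (n.d.), it is equivalent to

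$$\begin{aligned}\inf_{o\in\mathcal O,\ \rho,\ \gamma\ge0,\ \delta}\quad&c^{\rm f}\cdot o+(1-\theta)\mathbb E_{\widehat{\mathbb P}}Q(o,d)+\theta(\mu\cdot\rho+\sigma\cdot\gamma+\delta)\\ \text{subject to}\quad&\delta\ge Q(o,d)-G_{\rho,\gamma}(d)\qquad\forall d\in\mathcal S,\end{aligned}\tag{2}$$

where $G_{\rho,\gamma}=\rho\cdot f+\gamma\cdot g$ is the *moment penalty*. A master problem replaces the constraint in (2) by a relaxation.

That constraint depends on the decision only through two convex functions. We call any pair $(Q,G)$ of finite convex functions on $\mathbb R^m$ a *state*. The pairs $(Q(o,\cdot),G_{\rho,\gamma})$ are *CFLP states*. Writing $Q^*$ for the convex conjugate, define

$$V(Q,G)=\max_{d\in\mathcal S}\{Q(d)-G(d)\},\qquad R_G(y)=\max_{d\in\mathcal S}\{y\cdot d-G(d)\},$$

$$L(w,d)=w\cdot d-Q^*(w)-G(d).$$

Then $V$ is the maximum of $L$ over $\mathbb R^m\times\mathcal S$. A maximizer $(w,d)$ is a *worst-case pair*. Equivalently, $d$ maximizes $Q-G$ over $\mathcal S$ and $w\in\partial Q(d)$.

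The *primal cut* at $d$ and the *dual cut* at $w$ are, respectively,

$$\delta\ge Q(d)-G(d)\qquad\text{and}\qquad\delta\ge R_G(w)-Q^*(w).\tag{3}$$

At an extreme point $(w,v)$ of $\Pi$ we have $v_i=\min\{0,\min_j(t_{ij}-w_j)\}$, so $-Q^*(w)=\sum_iC_iv_io_i$. Hence (3) gives exactly the two cuts of hC&CG.

We take the extreme points returned by the subproblem to satisfy

$$w_j=\min\big\{c^{\rm u}_j,\ \min_i(t_{ij}-v_i)\big\}\qquad\forall j.\tag{4}$$

This is automatic when the demand constraints in (1) are written as equalities, as in the subproblem formulation of Tsang and Shehadeh.

## 4. The Undominated Cuts

In this section, we define a general cut (Section 4.1), classify the undominated ones (Section 4.2), and derive explicit examples (Section 4.3). Apart from statements about the CFLP itself, Sections 4 and 5 hold for every nonempty compact convex set $\mathcal S$.

### 4.1. A General Cut

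Let $h$ be a proper convex function on $\mathbb R^m\times\mathbb R^m$. The *cut defined by $h$* adds variables $y,z\in\mathbb R^m$ and the constraint

$$\delta\ge Q(o,z)+R_{G_{\rho,\gamma}}(y)+h(y,z).$$

The first term is a copy of the recourse problem with variable demand. The second is a copy of the moment problem with variable prices. The constraint is jointly convex in all variables. The *value* of the cut at a state is

$$\Phi_h(Q,G)=\inf_{y,z}\{Q(z)+R_G(y)+h(y,z)\}.$$

The cut is *valid* if $\Phi_h\le V$ at every state, and *exact* at a state if $\Phi_h=V$ there. One cut *dominates* another if its value is at least as large at every state. We identify cuts that have the same values.

For example, choose $P\subseteq J$, $d\in\mathcal S$, and $w\in\mathbb R^m$. Let $h(y,z)=-y\cdot z$ on the affine set

$$\{(y,z):\ z_j=d_j\text{ for }j\in P,\quad y_j=w_j\text{ for }j\notin P\},$$

and let $h=+\infty$ elsewhere. We call this a *mixed cut*. It is the primal cut when $P=J$ and the dual cut when $P=\emptyset$.

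### 4.2. Demand Curves

A set $T\subseteq\mathbb R^m\times\mathcal S$ is *downward sloping* if

$$(y-y')\cdot(z-z')\le0\qquad\text{for all }(y,z),(y',z')\in T.$$

A *demand curve* is an inclusion-maximal downward-sloping subset of $\mathbb R^m\times\mathcal S$. By Zorn's lemma, every downward-sloping set lies on a demand curve.

Let $h_T$ be the largest convex function that is at most $-y\cdot z$ on $T$, and write $\Phi_T=\Phi_{h_T}$. Explicitly,

$$\Phi_T(Q,G)=\inf\Big\{Q\Big(\sum_a\lambda_az_a\Big)+R_G\Big(\sum_a\lambda_ay_a\Big)-\sum_a\lambda_a\,y_a\cdot z_a\Big\},$$

where the infimum runs over finite convex combinations of points $(y_a,z_a)\in T$.

**Theorem 1.** *The cuts defined by demand curves have the following properties.*

*(a) For every demand curve $T$, the cut $\Phi_T$ is valid. It is exact at a state if and only if $T$ contains a worst-case pair of that state.*

*(b) Every valid cut is dominated by $\Phi_T$ for some demand curve $T$.*

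*(c) If $T\ne T'$ are demand curves, then neither of $\Phi_T$ and $\Phi_{T'}$ dominates the other.*

*(d) Suppose only that $\Phi_h\le V$ at all CFLP states with support $\mathcal S$ and a MAD ambiguity set. Then there is a demand curve $T$ with $\Phi_h\le\Phi_T$ at all CFLP states with support $\mathcal S$.*

Parts (a)–(c) show that $T\mapsto\Phi_T$ is a bijection from demand curves onto undominated valid cuts. Part (d) shows that requiring validity only for facility location produces no stronger cuts.

The primal cut at $d$ belongs to the inelastic curve $\mathbb R^m\times\{d\}$, so it is undominated. The dual cut would belong to $\{w\}\times\mathbb R^m$, which leaves the support. The next result repairs this.

### 4.3. Explicit Cuts and the Resulting Algorithm

**Proposition 1.** *Let $(w,d)\in\mathbb R^m\times\mathcal S$, let $A$ be a matrix with $A+A^\top\succeq0$, and put $y(z)=w-A(z-d)$. Then*

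$$T=\{(y,z):\ z\in\mathcal S,\ \ (y-y(z))\cdot(z'-z)\ge0\ \ \forall z'\in\mathcal S\}$$

*is a demand curve through $(w,d)$, and*

$$\Phi_T(Q,G)=\min_{z\in\mathcal S}\{Q(z)+R_G(y(z))-y(z)\cdot z\}.$$

The choice $A=0$ gives the *threshold cut* at $w$:

$$\delta\ge\min_{z\in\mathcal S}\{Q(o,z)-w\cdot z\}+R_{G_{\rho,\gamma}}(w).\tag{5}$$

On its curve, customer $j$ demands $\overline d_j$ at prices below $w_j$ and $\underline d_j$ at prices above $w_j$.

Minimizing over $z\in\mathbb R^m$ in (5) gives the dual cut, so the threshold cut dominates it. The domination is strict, because (5) is also exact at states whose only worst-case pair lies on the curve at a price other than $w$.

Cut (5) has the size of one primal and one dual cut together, plus $m$ bounded variables. It is linear whenever the dual cut is, as for the mean-support and MAD sets.

**Remark 1.** Taking $z$ in (5) to be a maximizer in $R_G(w)$ gives $Q(o,z)-G(z)\le V$. This argument does not use convexity of $Q$. Thus (5) remains valid for integer recourse, although it need not be exact there.

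Algorithm 1 puts the four methods in a common form.

> **Algorithm 1: C&CG with a choice of cuts**
>
> **Initialization.** Choose any $o\in\mathcal O$, $\rho$, and $\gamma\ge0$. Set $\delta=-\infty$.
>
> **1. Subproblem.** Compute $V$ and a worst-case pair $(w,d)$ at the current decision, with $w$ from an extreme point of $\Pi$ satisfying (4). If $\delta\ge V$, stop.
>
> **2. Cuts.** Add the primal cut (pC&CG), the dual cut (dC&CG), both (hC&CG), or the threshold cut (tC&CG).
>
> **3. Master problem.** Solve it to optimality, update $(o,\rho,\gamma,\delta)$, and return to step 1.

We call an execution of step 2 a *round*. When the algorithm stops, its solution is optimal for (2). If the master problems have optimal solutions, then tC&CG stops after finitely many rounds, because a repeated price vector makes an existing cut exact.

## 5. The Number of Recourse Copies

Several copies of the recourse problem could also be coupled to each other. A *$k$-block relaxation* is a convex set $\mathcal H$ of tuples

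$$\big(\delta,\ (z_a,\xi_a)_{a\le k},\ (y_b,\zeta_b)_{b\le l}\big),\qquad z_a,y_b\in\mathbb R^m,\quad\delta,\xi_a,\zeta_b\in\mathbb R,$$

where $k\ge1$ and the number $l\ge1$ of moment copies is arbitrary. Its value is

$$\Phi_{\mathcal H}(Q,G)=\inf\{\delta:\ \text{the tuple lies in }\mathcal H,\ \ \xi_a\ge Q(z_a)\ \forall a,\ \ \zeta_b\ge R_G(y_b)\ \forall b\}.$$

Validity and exactness are defined as before. Auxiliary continuous variables are covered by projection. Any $k$ cuts form a $k$-block relaxation, through the constraints $\delta\ge\xi_a+\zeta_a+h_a(y_a,z_a)$.

Let $X$ be a nonempty finite set of states, each with a unique worst-case pair. Its *conflict graph* joins two states when their pairs satisfy $(w-w')\cdot(d-d')>0$.

**Theorem 2.** *(a) The least $k$ for which some valid $k$-block relaxation is exact on $X$ is the chromatic number of the conflict graph. It is attained by $k$ demand-curve cuts.*

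*(b) Fix $G$, and let $\mathcal Q$ be a family of convex functions with a common Lipschitz constant. For every valid $k$-block relaxation $\mathcal H$, there are $d_1,\dots,d_k\in\mathcal S$ such that*

$$\Phi_{\mathcal H}(Q,G)\le\max_{a\le k}\{Q(d_a)-G(d_a)\}\qquad\forall Q\in\mathcal Q.$$

For comparison with (a), view the worst-case pairs as edges of a bipartite graph between prices and scenarios. Primal and dual cuts are exact on $X$ only if they form a vertex cover. For the $2^m$ pairs with $w\in\{1,2\}^m$ and $d=3\cdot\mathbf 1-w$, a vertex cover needs $2^m$ vertices, while one demand curve suffices.

Part (b) covers classical two-stage robust optimization with right-hand-side uncertainty and complete linear recourse, where $G=0$. There, scenario cuts are already the best possible in this class. The new cuts can help only when the penalty varies with the decision, as it does in (2).

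## 6. Comparison of the Decomposition Algorithms

In this section, we describe a family of instances (Section 6.1) and compare the algorithms on it (Section 6.2).

### 6.1. The Instances

Fix $n\ge1$ and $\theta\in(0,1]$. Put $B=18n+1$ and $M_j=B^j$. Each zone $j\in\{1,\dots,n\}$ has a *regular* customer with demand $r_j\in[1,2]$ and a *surge* customer with demand $s_j\in[0,M_j]$. The ambiguity set is defined by

$$\mathbb E[r_j+s_j]\le3,\qquad j=1,\dots,n.$$

The sample is the single point $(r,s)=(\mathbf 1,0)$, so $\widehat{\mathbb P}\in\mathcal F$. Table 1 lists the facilities.

*Table 1: Facilities in the instances.*

| Facility | Decision | Capacity | Fixed cost |
|---|---|---|---|
| Store $j$ | $p_j$ | $3$ | $1+\theta$ |
| Reserve $j$ | $q_j$ | $M_j$ | $4\theta$ |
| Depot | always open | $3n+1+\sum_jM_j$ | $0$ |

Serving regular customer $j$ costs $1$ per unit from store $j$ and $2$ from any other facility. Serving surge customer $j$ costs $0$ from reserves $1,\dots,j$ and $3$ from any other facility. Unmet demand costs $4$. We use two sets of plans:

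$$\mathcal O_1=\{(p,q):p=q\},\qquad\mathcal O_2=\{(p,q):p=0\text{ or }q=\mathbf 1\}.$$

The mechanism on $\mathcal O_1$ is as follows. In a closed zone, the adversary spends its moment budget on a rare surge, so regular demand is low while its price is high. In an open zone, surges are harmless, so regular demand is high while its price is low. Regular prices and demands thus follow a downward-sloping curve as the plan varies.

### 6.2. Exponential Separations

Call a collection of cuts an *$\varepsilon$-certificate* if its master problem has value at least $(1-\varepsilon)v^\star(\theta)$. Any method that takes its lower bound from the master problem needs such a collection to stop at relative gap $\varepsilon$.

**Theorem 3.** *Let $0\le\varepsilon<\theta/(4+12\theta)$. Put $c=\tfrac12-\varepsilon(2+6\theta)/\theta>0$ and $k_n=\exp(2c^2n-1)$.*

*(a) On $\mathcal O_1$, tC&CG stops with an optimal solution after at most $n+1$ rounds. Every $\varepsilon$-certificate consisting of mixed cuts, and in particular of primal and dual cuts, has at least $k_n$ cuts.*

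*(b) On $\mathcal O_2$, hC&CG stops with an optimal solution after at most $n+3$ rounds, provided that the subproblem returns a componentwise minimal worst-case scenario. Every $\varepsilon$-certificate consisting only of primal cuts, or only of dual cuts, has at least $k_n$ cuts.*

For $\theta=1$, the lower bound is $e^{n/50-1}$ at a 5% gap and exceeds $e^{0.23n-1}$ at a 2% gap. These are the tolerances at which Tsang and Shehadeh compare the algorithms.

The upper bounds refer to Algorithm 1. They hold for every starting point and every choice among optimal master solutions. The bound in (a) also holds if other valid cuts are added. In particular, it holds for hC&CG once its dual cut is replaced by (5).

The lower bounds hold however the cuts are chosen, so they cover inexact master solves. They also bound the total number of support points used by distribution cuts. Indeed, by weak duality, a distribution in $\mathcal F$ gives no better bound than the primal cuts at its support points.

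The new cuts do not make every instance easy.

**Proposition 2.** *For $\theta=1$ and every $n$, there is a TRO-CFLP instance with $2n$ customers, side constraints on the locations, and one linear moment constraint with the following property. If $0\le\varepsilon<1/10$ and a valid $k$-block relaxation has master value at least $(1-\varepsilon)v^\star(1)$, then $k\ge\exp\big(2(\tfrac12-5\varepsilon)^2n\big)$.*

## 7. Conclusion

The two cuts of hC&CG belong to a larger class, whose undominated members are the demand-curve cuts. This description identifies a strengthening of the dual cut, determines the number of recourse copies needed for exactness under unique worst cases, and explains why scenario cuts suffice when the penalty is fixed.

Three limitations suggest further work. First, our separating instances use nonmetric costs, side constraints, and numbers with $O(n\log n)$ bits, so the value of threshold cuts on benchmark instances remains to be tested. Second, Theorem 2 and Proposition 2 concern relaxations that are valid for all convex data, and they do not exclude formulations tailored to one network. Third, many undominated cuts pass through the same worst-case pair, and it would be useful to choose the matrix $A$ in Proposition 1 from earlier iterations.

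## Appendix A. Mathematical Proofs

### Appendix A.1. Proof of Theorem 1

For a proper convex function $h$, define the concave function

$$\psi_h(w,d)=\inf_{y,z}\{w\cdot z+y\cdot d+h(y,z)\}.$$

The function $Q(z)+R_G(y)$ is finite everywhere. The conjugate of $R_G$ equals $G$ on $\mathcal S$ and $+\infty$ elsewhere. Fenchel duality (Rockafellar, 1970, Theorem 31.1) therefore gives

$$\Phi_h(Q,G)=\max_{w\in\mathbb R^m,\ d\in\mathcal S}\{\psi_h(w,d)-Q^*(w)-G(d)\},\tag{A.1}$$

and the maximum is attained.

*Part (a).* For any $(w,d)\in T$, the affine function $w\cdot d-w\cdot z-y\cdot d$ is at most $-y\cdot z$ on $T$. Hence $h_T$ is proper. Taking a convex hull does not change a conjugate, so $\psi_T:=\psi_{h_T}$ satisfies

$$\psi_T(w,d)=\inf_{(y,z)\in T}\{w\cdot z+y\cdot d-y\cdot z\}=w\cdot d-\sup_{(y,z)\in T}(w-y)\cdot(d-z).\tag{A.2}$$

The supremum is zero if $(w,d)\in T$. By maximality, it is positive at every other point of $\mathbb R^m\times\mathcal S$. Thus the objective in (A.1) equals $L$ on $T$ and is strictly smaller than $V$ off $T$. Since the maximum is attained, both claims follow.

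*Part (c).* For $(w,d)\in\mathbb R^m\times\mathcal S$, consider the *test state*

$$Q(z)=w\cdot z,\qquad G(z)=\bar\gamma\|z-d\|_1,\qquad\bar\gamma>\|w\|_\infty.$$

Its only worst-case pair is $(w,d)$. Moreover, $V=w\cdot d$ and $Q^*(w)=G(d)=0$.

Suppose that $\Phi_{T'}$ dominates $\Phi_T$, and let $(w,d)\in T$. Then $\Phi_T$ is exact at the test state, and hence so is $\Phi_{T'}$. By (a), $(w,d)\in T'$. Thus $T\subseteq T'$, and maximality gives $T=T'$.

*Parts (b) and (d).* Let $W=\mathbb R^m$ in (b) and $W=\mathbb R^m_+$ in (d). We first show that

$$\psi_h(w,d)\le w\cdot d\qquad\text{on }W\times\mathcal S.\tag{A.3}$$

In (b), apply (A.1) to the test state. In (d), use one open facility of capacity $\sum_j\overline d_j$ with $t_{1j}=w_j$. Its recourse function is at least $w\cdot z$ everywhere, with equality on $\mathcal S$. The test penalty $G$ arises from a MAD set with mean $d$, by taking $\rho=0$. Thus $Q^*(w)\le0$ and $V=w\cdot d$, and (A.1) again gives (A.3).

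We use the following theorem of Martínez-Legaz and Svaiter (2008). Among the convex functions $\varphi:\mathbb R^m\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$ with $\varphi(d,\xi)\ge d\cdot\xi$, every minimal one has the form

$$\varphi(d,\xi)=\sup_{(z,\zeta)\in\mathcal M}\{d\cdot\zeta+z\cdot\xi-z\cdot\zeta\}$$

for a maximal monotone set $\mathcal M\subseteq\mathbb R^m\times\mathbb R^m$. The infimum of a chain in this class remains in the class, so every member lies above a minimal one.

Let $\psi$ equal $\psi_h$ on $W\times\mathcal S$ and $-\infty$ elsewhere. It suffices to find a demand curve with $\psi\le\psi_T$. The conclusions then follow from (A.1), since $Q^*=+\infty$ outside $\mathbb R^m_+$ at CFLP states.

If $\psi\equiv-\infty$, any curve works. Otherwise, choose $(w_0,d_0)$ at which $\psi$ is finite, and put

$$\widetilde\psi(w,d)=\sup_{u\in\mathbb R^m}\Big\{\psi(w-u,d)+\min_{z'\in\mathcal S}u\cdot z'\Big\}.$$

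This function is concave and at least $\psi$. By (A.3), it is at most $w\cdot d$ everywhere. Apply the cited theorem to $\varphi(d,\xi)=-\widetilde\psi(-\xi,d)$, and set $T=\{(y,z):(z,-y)\in\mathcal M\}$. Then $T$ is a maximal downward-sloping subset of $\mathbb R^m\times\mathbb R^m$, and $\widetilde\psi$ is at most the infimum in (A.2).

It remains to show that $T\subseteq\mathbb R^m\times\mathcal S$. For $(y,z)\in T$ and every $u$,

$$\psi(w_0,d_0)+\min_{z'\in\mathcal S}u\cdot z'\le\widetilde\psi(w_0+u,d_0)\le(w_0+u)\cdot z+y\cdot d_0-y\cdot z.$$

Scaling $u$ to infinity gives $u\cdot z\ge\min_{z'\in\mathcal S}u\cdot z'$ for all $u$. Hence $z\in\mathcal S$. ∎

### Appendix A.2. Proof of Proposition 1

For $(y,z),(y',z')\in T$, adding their defining inequalities gives

$$(y-y')\cdot(z-z')\le(y(z)-y(z'))\cdot(z-z')=-(z-z')\cdot A(z-z')\le0.$$

So $T$ is downward sloping. It contains $(y(z'),z')$ for every $z'\in\mathcal S$, including $(w,d)$.

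Suppose that $(y,z)\in\mathbb R^m\times\mathcal S$ can be added to $T$. Then $(y-y(z'))\cdot(z'-z)\ge0$ for all $z'\in\mathcal S$. Put $z'=z+\lambda(z''-z)$ with $z''\in\mathcal S$, divide by $\lambda$, and let $\lambda\downarrow0$. This shows that $(y,z)\in T$, so $T$ is maximal.

Let $h(y,z)=-y(z)\cdot z$ when $z\in\mathcal S$ and $y=y(z)$, and let $h=+\infty$ otherwise. This function is convex. For $(y,z)\in T$ and $d'\in\mathcal S$, we have $y\cdot(d'-z)\ge y(z)\cdot(d'-z)$. Therefore

$$\psi_T(w',d')=\min_{z\in\mathcal S}\{w'\cdot z+y(z)\cdot(d'-z)\}=\psi_h(w',d').$$

By (A.1), $\Phi_T=\Phi_h$. ∎

### Appendix A.3. Proof of Theorem 2

*Part (a).* The worst-case pairs of a color class form a downward-sloping set, so they lie on a demand curve. Theorem 1(a) then gives the upper bound.

For the lower bound, let $\mathcal H$ be valid and exact on $X$. We study inequalities of the form

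$$\delta\ge\kappa+\sum_a\alpha_a(\xi_a-w_a\cdot z_a)+\sum_b\beta_b(\zeta_b-d_b\cdot y_b),\qquad\alpha,\beta\ge0,\ \ d_b\in\mathcal S,\tag{A.4}$$

that hold on $\mathcal H$. Terms of weight zero are omitted from the sums below.

*Step 1. For every such inequality, there is a probability matrix $\pi$ with marginals $\alpha$ and $\beta$ such that $\kappa\le\sum_{a,b}\pi_{ab}\,w_a\cdot d_b$.*

Validity and (A.4) imply that every state satisfies

$$V(Q,G)\ge\kappa-\sum_a\alpha_aQ^*(w_a)-\sum_b\beta_bG(d_b).\tag{A.5}$$

Take any numbers with $u_a+u'_b\ge w_a\cdot d_b$ for all $a,b$, and let $Q(z)=G(z)=\max_a\{w_a\cdot z-u_a\}$. Then $V=0$, $Q^*(w_a)\le u_a$, and $G(d_b)\le u'_b$. Hence

$$\kappa\le\sum_a\alpha_au_a+\sum_b\beta_bu'_b.$$

Minimize the right side over $u,u'$. Linear programming duality gives a nonnegative matrix $\pi$ with the required marginals and bound. Adding an arbitrary real constant to $Q$ in (A.5) shows that $\sum_a\alpha_a=1$.

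*Step 2. If a state in $X$ has worst-case pair $(w,d)$, then (A.4) holds for some $\alpha,\beta$ with all $w_a=w$, all $d_b=d$, and $\kappa=w\cdot d$.*

By exactness, $\mathcal H$ is disjoint from the nonempty open convex set

$$\mathcal U=\{\delta<V,\quad\xi_a>Q(z_a)\ \forall a,\quad\zeta_b>R_G(y_b)\ \forall b\}.$$

Choose a nonzero linear function $\ell$ with $\sup_{\mathcal U}\ell\le\inf_{\mathcal H}\ell$. Since it is bounded above on $\mathcal U$, it has the form

$$\ell=\tau\delta-\sum_a\alpha_a(\xi_a-w_a\cdot z_a)-\sum_b\beta_b(\zeta_b-d_b\cdot y_b)$$

with $\tau,\alpha,\beta\ge0$ and $d_b\in\mathcal S$. Its supremum over $\mathcal U$ is

$$\kappa=\tau V+\sum_a\alpha_aQ^*(w_a)+\sum_b\beta_bG(d_b).$$

Validity at $(Q+1,G-1)$ gives a point of $\mathcal H$ with $\xi_a>Q(z_a)$ and $\zeta_b>R_G(y_b)$ for all $a,b$. If $\tau=0$, lowering the $\delta$-coordinate of this point would give a maximizer of $\ell$ in the open set $\mathcal U$. This is impossible, so we may take $\tau=1$.

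Step 1 now gives $V\le\sum_{a,b}\pi_{ab}L(w_a,d_b)$. Since $L\le V$, every pair of positive weight is a worst-case pair. Uniqueness gives $w_a=w$ and $d_b=d$ for all terms of positive weight. Finally, $\kappa=V+Q^*(w)+G(d)=w\cdot d$.

*Step 3. Adjacent states have weights $\alpha$ and $\alpha'$ with disjoint supports.*

Let their pairs be $(w,d)$ and $(w',d')$, with midpoint $(\bar w,\bar d)$, and put $D=(w-w')\cdot(d-d')>0$. Define

$$\lambda_a=\frac{\alpha_a-\alpha'_a}{\alpha_a+\alpha'_a},\qquad\nu_b=\frac{\beta_b-\beta'_b}{\beta_b+\beta'_b},$$

with $0/0=0$. The average of the two inequalities from Step 2 has the form (A.4). Its weights are $\bar\alpha=(\alpha+\alpha')/2$ and $\bar\beta=(\beta+\beta')/2$, and its other data are

$$w_a=\bar w+\tfrac12\lambda_a(w-w'),\qquad d_b=\bar d+\tfrac12\nu_b(d-d'),\qquad\kappa=\bar w\cdot\bar d+\tfrac14D.$$

We have $\sum_a\bar\alpha_a\lambda_a=\sum_b\bar\beta_b\nu_b=0$. Step 1 therefore yields

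$$1\le\sum_{a,b}\pi_{ab}\lambda_a\nu_b\le\sum_a\bar\alpha_a|\lambda_a|.$$

Thus $|\lambda_a|=1$ whenever $\bar\alpha_a>0$, which proves the claim. Coloring each state by any index in the support of its $\alpha$ gives a proper coloring with $k$ colors.

*Part (b).* The function $t\mapsto\Phi_{\mathcal H}(Q+t,G)-t$ is convex on $\mathbb R$ and bounded above by $V(Q,G)$. It is therefore constant, possibly $-\infty$.

Let $\Lambda$ be the common Lipschitz constant, and put

$$Q_0(z)=\min_{d\in\mathcal S}\{G(d)+\Lambda\|z-d\|\}.$$

This function is finite and convex, and $V(Q_0,G)\le0$. Fix $\eta>0$. Validity gives a point of $\mathcal H$ and points $d_a\in\mathcal S$ such that

$$\delta\le\eta,\qquad\zeta_b\ge R_G(y_b),\qquad\xi_a\ge G(d_a)+\Lambda\|z_a-d_a\|.$$

For $Q\in\mathcal Q$, put $t=\max_a\{Q(d_a)-G(d_a)\}$. The Lipschitz bound gives $Q(z_a)-t\le\xi_a$ for all $a$. Hence $\Phi_{\mathcal H}(Q-t,G)\le\eta$, and so $\Phi_{\mathcal H}(Q,G)\le t+\eta$. The points $d_a$ do not depend on $Q$. Letting $\eta\downarrow0$ along a sequence on which they converge completes the proof. ∎

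### Appendix A.4. Proof of Theorem 3

Every plan in $\mathcal O_1\cup\mathcal O_2$ satisfies $p\le q$. The penalty is $G(r,s)=\sum_j\gamma_j(r_j+s_j)$. We proceed in five steps.

*Step 1. The recourse function and its prices.* For $r\in[0,3]^n$ and $0\le s_j\le M_j$,

$$Q(o,(r,s))=\sum_j(2-p_j)r_j+Q^{\rm s}(q,s),\qquad Q^{\rm s}(q,s)=3\max_{0\le e\le n}\sum_{j\le e}(s_j-M_jq_j).\tag{A.6}$$

Indeed, the depot can serve all demand at unit costs $2$ and $3$. The only savings come from store $j$ serving regular customer $j$, and from reserve $i$ serving surge customers $j\ge i$. By max-flow min-cut, the surge demand that the reserves cannot serve is the largest excess of a customer set over its adjacent capacity. Enlarging such a set to a prefix adds no capacity, which gives (A.6).

Consider an extreme point $(w,v)$ returned by the subproblem. Since $w$ is a subgradient and $r_j\in(0,3)$, the regular prices are $2-p_j$. The depot has spare capacity, so its multiplier is zero. By (4), the price of surge customer $j$ is $\min\{3,\min_{i\le j}(-v_i)\}$, where $v_i$ is the multiplier of reserve $i$. These prices are nonincreasing in $j$.

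Suppose that one of them equals $\tau\in(0,3)$. Change all surge prices equal to $\tau$ by $\eta$, and all reserve multipliers equal to $-\tau$ by $-\eta$. Every tight constraint that involves a changed variable joins a changed price to a changed multiplier. Small $\eta$ of either sign therefore preserves feasibility, contradicting extremality.

Hence the surge prices equal $3$ on a prefix $\{1,\dots,e\}$ and $0$ afterwards. We call $e\in\{0,\dots,n\}$ the *type* of $w$.

*Step 2. The objective.* Let $\phi(x)=\max\{x,2x\}=x+x^+$. By (A.6),

$$V(o,\gamma)=\sum_j\phi(2-p_j-\gamma_j)+H,\qquad H=\max_{0\le e\le n}\sum_{j\le e}M_j\big[(3-\gamma_j)^+-3q_j\big]\ge0.$$

The objective of (2), with $\delta=V$, is

$$F(o,\gamma)=\sum_j\big[(1+\theta)p_j+4\theta q_j+(1-\theta)(2-p_j)+3\theta\gamma_j\big]+\theta V(o,\gamma).$$

Put $\gamma^o_j=3(1-q_j)$ and $\bar v=n(2+6\theta)$. At $\gamma^o$ we have $H=0$, and each of the three cases $(p_j,q_j)=(0,0),(0,1),(1,1)$ contributes $2+6\theta$. Thus $F(o,\gamma^o)=\bar v$. We claim that

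$$F(o,\gamma)\ge\bar v+\theta\big(\|\gamma-\gamma^o\|_1-\tfrac12\big)\qquad\forall\gamma\ge0.\tag{A.7}$$

If $q_j=0$, the prefix $e=j$ gives $H\ge M_j\big[(3-\gamma_j)^+-3/(B-1)\big]$. Multiply by $3/M_j$ and sum over such $j$. Since $H\ge0$, $\sum_j3/M_j\le1$, and $9n/(B-1)=\tfrac12$, we obtain

$$H\ge\sum_{j:\,q_j=0}3(3-\gamma_j)^+-\tfrac12.$$

Now (A.7) follows from the zonewise bounds

$$3\gamma_j+\phi(2-p_j-\gamma_j)\ge\phi(2-p_j)+\gamma_j\qquad(q_j=1),$$

$$3\gamma_j+\phi(2-\gamma_j)+3(3-\gamma_j)^+\ge8+|\gamma_j-3|\qquad(q_j=0).$$

In particular, $\bar v-\theta/2\le v^\star(\theta)\le\bar v$.

Any dual or threshold cut bounds $\delta$ below by a constant minus $\|\gamma\|_1$. Since $\sigma=3\cdot\mathbf 1$, the master problems of hC&CG and tC&CG have optimal solutions.

*Step 3. The lower bounds.* Evaluate a mixed cut with data $(P,d,w)$ at $(o,\gamma^o)$. Give each customer in $P$ the price $y$ equal to the multiplier $\gamma^o_j$ of its zone, and set $y=w$ outside $P$. Then $R_G(y)$ has a maximizer $\tilde d=(\tilde r,\tilde s)$ that agrees with $d$ on $P$.

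Let $z=\tilde d$, except that $z_j=\tilde r_j-\operatorname{sign}(2-p_j-w_j)\in[0,3]$ for regular customers $j\notin P$. Using this $(y,z)$ and (A.6), the value of the cut is at most

$$Q(o,\tilde d)-G(\tilde d)-\sum_{j\notin P}|w_j-(2-p_j)|,$$

where the sum runs over regular customers.

The coefficient of $r_j$ in $Q-G$ is $2-p_j-\gamma^o_j$. It has absolute value at least $1$, and the maximizing demand is $1+q_j$. The cut therefore falls short of $V(o,\gamma^o)$ by at least

$$\sum_{j\in P}|d_j-(1+q_j)|+\sum_{j\notin P}|w_j-(2-p_j)|,\tag{A.8}$$

again summing over regular customers.

We now choose a random plan:

- For (a), take $p=q$ uniform on $\{0,1\}^n$.
- For primal cuts in (b), take $p=0$ and $q$ uniform.
- For dual cuts in (b), take $q=\mathbf 1$ and $p$ uniform.

In each case, (A.8) equals $\sum_j|a_j-Z_j|$, where $a$ is fixed by the cut and the $Z_j$ are independent and uniform on $\{1,2\}$. Clipping $a_j$ to $[1,2]$ can only decrease this sum. Each term then lies in $[0,1]$ and has mean $\tfrac12$. By Hoeffding's inequality, the sum is at most $n/2-t$ with probability at most $e^{-2t^2/n}$, for $t>0$.

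Take $t=cn-\tfrac12$. If $t\le0$, then $k_n<1$ and there is nothing to prove. Otherwise, suppose there are fewer than $e^{2t^2/n}$ cuts. By the union bound, some plan makes every shortfall larger than $n/2-t$. The master value is then less than

$$\bar v-\theta(n/2-t)=\bar v-\theta/2-\varepsilon\bar v\le(1-\varepsilon)v^\star(\theta).$$

Since $2t^2/n\ge2c^2n-1$, all three lower bounds follow.

*Step 4. tC&CG on $\mathcal O_1$.* Let $(o,\gamma,\delta)$ be an optimal master solution. Suppose that the subproblem returns the same type as an earlier threshold cut with prices $w$. We show that the algorithm stops.

The value of that cut splits into a surge part and $n$ regular parts. Let $s^*$ be the returned surge demand. The common surge prices $w^{\rm s}$ form a subgradient of $Q^{\rm s}(q,\cdot)$ at $s^*$ on the surge box. Hence the surge part is at least

$$Q^{\rm s}(q,s^*)-w^{\rm s}\cdot s^*+(w^{\rm s}-\gamma)\cdot s^*=H.$$

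The $j$th regular part is $\min_{z\in[1,2]}(2-p_j-w_j)z+\phi(w_j-\gamma_j)$, where $w_j\in\{1,2\}$. It falls short of $\phi(2-p_j-\gamma_j)$ by

$$E_j=\begin{cases}0,&w_j=2-p_j,\\ \min\{1,(\gamma_j-1)^+\},&p_j=1,\ w_j=2,\\ \min\{1,(2-\gamma_j)^+\},&p_j=0,\ w_j=1.\end{cases}$$

Put $\Delta_j=|\gamma_j-\gamma^o_j|$. Since $p=q$, we have $E_j\le(\Delta_j-1)^+$ in every case. The master value is at most $v^\star(\theta)\le\bar v$, so (A.7) gives

$$\bar v\ge F(o,\gamma)-\theta\sum_jE_j\ge\bar v+\theta\Big(\sum_j\min\{\Delta_j,1\}-\tfrac12\Big).$$

Thus every $\Delta_j\le\tfrac12$, every $E_j=0$, and $\delta\ge V(o,\gamma)$. There are $n+1$ types, so there are at most $n+1$ rounds.

*Step 5. hC&CG on $\mathcal O_2$.* At plans with $p=0$, the type determines the entire price vector. A repeated price vector makes an existing dual cut exact. So at most $n+1$ rounds occur at these plans.

At plans with $q=\mathbf 1$, we have $Q^{\rm s}=0$ on the surge box, so the minimal worst-case scenario has $s=0$. The first round at such a plan therefore adds a primal cut with $s=0$. We claim that every later optimal master solution with $q=\mathbf 1$ has $\gamma_j\le\tfrac12$ for all $j$.

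A minimal maximizer of a convex function on a box is a vertex. Hence, with $o$ fixed, the master chooses $\gamma\ge0$ to minimize a finite maximum of affine functions

$$\omega+\sum_j(3-r_j-s_j)\gamma_j,$$

where $(r,s)$ is a vertex of $\mathcal S$ and $\omega\le Q(o,(r,s))\le4n$. The primal cut with $s=0$ makes this maximum positive.

Suppose that some coordinates of $\gamma$ exceed $\tfrac12$, and lower all of them to $\tfrac12$. A function with $s_j=M_j$ at a lowered coordinate now has value at most $4n+n-B/2<0$. Every other function has coefficient at least $1$ at each lowered coordinate, so it strictly decreases. The maximum therefore strictly decreases, contradicting optimality. This proves the claim.

At these later solutions, the minimal worst-case scenario is always $(r,s)=(2\cdot\mathbf 1,0)$. Once its primal cut has been added, the next such solution stops the algorithm. At most two rounds thus occur with $q=\mathbf 1$, giving at most $n+3$ in total. ∎

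### Appendix A.5. Proof of Proposition 2

Use $2n$ regular customers, their stores, and an open depot of ample capacity, with the unit costs of Section 6.1 and zero fixed costs. Group the stores into $n$ pairs, and require exactly one open store in each pair. Impose the single moment constraint $\mathbb E\sum_jr_j\le3n$.

For every plan, the point mass at $r_j=2-p_j$ is feasible and has cost $5n$. Hence $v^\star(1)\ge5n$.

Fix $\gamma=3/2$. By Theorem 2(b), at this $\gamma$ the relaxation is dominated by $k$ primal cuts that do not depend on the plan. For a scenario $r$,

$$3n\gamma+Q(o,r)-\gamma\sum_jr_j=5n-\tfrac12\sum_j|r_j-(2-p_j)|.$$

For a uniformly random plan, the pairs contribute independent shortfalls in $[0,1]$, each with mean $\tfrac12$. Put $t=(\tfrac12-5\varepsilon)n$. If $k<e^{2t^2/n}$, Hoeffding's inequality and the union bound give a plan at which all $k$ shortfalls exceed $n/2-t=5\varepsilon n$. The master value is then less than $(1-\varepsilon)v^\star(1)$. ∎

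## References

Basu, A., Conforti, M., Di Summa, M., Jiang, H., 2022. Complexity of branch-and-bound and cutting planes in mixed-integer optimization II. Combinatorica 42, 971–996.

Fitzpatrick, S., 1988. Representing monotone operators by convex functions. Proceedings of the Centre for Mathematical Analysis, Australian National University 20, 59–65.

Guignard, M., Kim, S., 1987. Lagrangean decomposition: A model yielding stronger Lagrangean bounds. Mathematical Programming 39, 215–228.

Long, D.Z., Qi, J., Zhang, A., 2024. Supermodularity in two-stage distributionally robust optimization. Management Science 70, 1394–1409.

Lubin, M., Vielma, J.P., Zadik, I., 2022. Mixed-integer convex representability. Mathematics of Operations Research 47, 720–749.

Magnanti, T.L., Wong, R.T., 1981. Accelerating Benders decomposition: Algorithmic enhancement and model selection criteria. Operations Research 29, 464–484.

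Martínez-Legaz, J.-E., Svaiter, B.F., 2008. Minimal convex functions bounded below by the duality product. Proceedings of the American Mathematical Society 136, 873–878.

Muñoz, G., Paat, J., Serrano, F., 2025. A characterization of maximal homogeneous-quadratic-free sets. Mathematical Programming.

Qi, J., Yang, C., 2026. Connecting extreme-point generation and decision rules in two-stage distributionally robust optimization. arXiv:2608.06821.

Rockafellar, R.T., 1970. Convex Analysis. Princeton University Press.

Saif, A., Delage, E., 2021. Data-driven distributionally robust capacitated facility location problem. European Journal of Operational Research 291, 995–1007.

Subramanyam, A., 2022. A Lagrangian dual method for two-stage robust optimization with binary uncertainties. Optimization and Engineering 23, 1831–1871.

Tan, T., Xie, R., Xu, X., Chen, Y., 2024. A robust optimization method for power systems with decision-dependent uncertainty. Energy Conversion and Economics 5, 133–145.

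Tian, Y., Zeng, B., 2026. A primal perspective on distributionally robust optimization: An investigation on modeling and solution strategies. arXiv:2608.04123.

Tsang, M.Y., Shehadeh, K.S., n.d. Algorithmic approaches for identifying the trade-off between pessimism and optimism in a stochastic fixed charge facility location problem. Preprint, Optimization Online.

Tsang, M.Y., Shehadeh, K.S., Curtis, F.E., 2023. An inexact column-and-constraint generation method to solve two-stage robust optimization problems. Operations Research Letters 51, 92–98.

Zeng, B., Wang, W., 2022. Two-stage robust optimization with decision dependent uncertainty. arXiv:2203.16484.

Zeng, B., Zhao, L., 2013. Solving two-stage robust optimization problems using a column-and-constraint generation method. Operations Research Letters 41, 457–461.
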